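# Test sets of times for asymptotically nonexpansive semigroups, with applications to evolution equations and split inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sets $E$ of times such that a semigroup $\{T(t)\}$ of Lipschitz mappings, with locally bounded Lipschitz constants, is asymptotically nonexpansive as soon as the single mappings $T(s)$, $s\in E$, are. We ask the same for the summable form $\sum(k_n-1)<\infty$ of this property. In the class $\mathrm{Lip}\,T(t)\le e^{\omega t}$, any two incommensurable times force the first property. No two times force the second, but $1,\sqrt2,\sqrt3$ do, and we give an exact Diophantine criterion for countable sets. For linear semigroups with bounded generator, two incommensurable times force both properties. When only strong continuity in time is assumed, we characterize all test sets. An $F_\sigma$ set is then a test set exactly when some sum $E+\dots+E$ contains an interval, yet there is a $G_\delta$ test set which is linearly independent over $\mathbb Q$.

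**MSC:** 47H20; 47H09; 11J13; 54E52.

**Key Words:** asymptotically nonexpansive semigroup; subadditive function; simultaneous approximation; Baire category; split variational inclusion.

## 1 Introduction

In what follows $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A *semigroup* is a family $\mathfrak T=\{T(t):t\ge0\}$ of self-mappings of $C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) $t\mapsto T(t)x$ is continuous for each $x\in C$;

(iii) the Lipschitz constants $\mathrm{Lip}\,T(t)$ are bounded on bounded intervals.

The *gauge* of $\mathfrak T$ is
$$\ell(t)=\log\max\{1,\mathrm{Lip}\,T(t)\}.$$
The mapping $T(s)$ is asymptotically nonexpansive (AN) in the sense of Goebel and Kirk [6] if and only if $\ell(ns)\to0$. Convergence theorems often require in addition that its constants satisfy $\sum(k_n-1)<\infty$; see [14]. This means $\sum_n\ell(ns)<\infty$, and we then call $T(s)$ *summably asymptotically nonexpansive* (SAN). We call the semigroup AN if $\ell(t)\to0$ as $t\to\infty$, which is the usual definition, and SAN if $\int_0^\infty\ell<\infty$.

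In their work on split variational inclusions, Chang, Zhao, Ma and Wang [4] define asymptotically nonexpansive semigroups through the powers of the single members:
$$\|T(s)^nx-T(s)^ny\|\le k_n\|x-y\|\quad\text{for all }s\ge0,\qquad k_n\to1.\tag{1.1}$$
Since $T(t)=T(t/n)^n$, condition (1.1) makes every $T(t)$ nonexpansive. It is therefore natural to let $k_n$ depend on $s$, and to ask at which times $s$ the condition has to be checked.

**Definition 1.1** A nonempty set $E\subset(0,\infty)$ is an *AN-test set* for a class of semigroups if every semigroup in the class for which all $T(s)$, $s\in E$, are AN is itself AN. *SAN-test sets* are defined in the same way.

We consider three kinds of classes:

- $\mathcal S$, all semigroups;
- $\mathcal H_\theta$, $0<\theta\le1$, the semigroups with $\ell(t)=O(t^\theta)$ as $t\to0$. The class $\mathcal H_1$ consists of those with $\mathrm{Lip}\,T(t)\le e^{\omega t}$ for some $\omega$;
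- $\mathcal B\subset\mathcal H_1$, the semigroups $e^{-t\psi}$ with $\psi$ a bounded linear operator, which serve as the example in [4].

Two earlier results are close to our question. The category argument of Croft [5] and Kingman [9] shows that every interval, indeed every nonmeagre set, is an AN-test set for $\mathcal S$. It says nothing about thin sets. Suzuki [15] proved that $T(1)$ and $T(\sqrt2)$ determine the common fixed points of a semigroup, which suggests that two times might always be enough. We know of no earlier characterization of test sets.

Our purpose is to show that the answer depends both on the regularity at $t=0$ and on the arithmetic of $E$.

- For $\mathcal H_\theta$, a set is an AN-test set if and only if it lies in no cyclic group. A countable set is an SAN-test set if and only if a Diophantine series converges for one of its finite subsets (Theorem 3.1). The least number of times needed is $\lfloor1/\theta\rfloor+2$.
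- For $\mathcal B$, the Diophantine condition disappears (Theorem 3.3).
- For $\mathcal S$, Theorem 3.4 characterizes both kinds of test sets. The Cantor set qualifies and no countable set does. Some sets with $E-E=\mathbb R$ fail, while some rationally independent $G_\delta$ sets succeed (Theorem 3.6).

We do not characterize the uncountable SAN-test sets for $\mathcal H_\theta$. All our counterexamples for $\mathcal H_\theta$ and $\mathcal S$ exist both as linear semigroups on $L^2(0,\infty)$ and as semigroups on the interval $[0,1]$.

## 2 Preliminaries

We write $|x|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z)$ and $aV=\{av:v\in V\}$. The set of finite sums of elements of $E$, including $0$, is denoted by $\langle E\rangle$. Sums of finitely many closed subsets of $[0,\infty)$ are closed.

A gauge is subadditive and vanishes at $0$. It is lower semicontinuous, because $\mathrm{Lip}\,T(t)$ is the supremum of the continuous functions $\|T(t)x-T(t)y\|/\|x-y\|$. The classical device of weighted translations gives a converse.

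**Lemma 2.1** Let $\ell:[0,\infty)\to[0,1]$ be subadditive and lower semicontinuous, with $\ell(0)=0$. Then $\ell$ is the gauge of a linear semigroup on $L^2(0,\infty)$ and of a semigroup on $[0,1]$. If $\ell$ is $1$-Lipschitz, the latter can be taken to be the flow of an equation $\dot x=-g(x)$ with $g$ Lipschitz.

**Proof** Put $\lambda_m=1$ if $\ell$ is $1$-Lipschitz, and $\lambda_m=m$ otherwise. The functions
$$\ell_m(v)=\inf_{s\ge0}\{\ell(s)+\lambda_m|v-s|\}$$
are subadditive and $\lambda_m$-Lipschitz. They satisfy $0\le\ell_m\le\ell$ and converge to $\ell$ pointwise.

We define a continuous function $\phi$ and successive intervals $I_m=[a_m,a_m+m]$, with $a_1=0$. On $I_m$ let $\phi(a_m+v)=-2m+\ell_m(v)$. After $I_m$ let $\phi$ decrease with slope $-\lambda_{m+1}$ until it reaches $-2m-2$, and call that point $a_{m+1}$. We claim that
$$\sup_{u\ge0}\,[\phi(u+t)-\phi(u)]=\ell(t),\qquad t>0.\tag{2.1}$$
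If $[u,u+t]$ meets none of the intervals $I_m$, or at least two of them, the increment is negative. If it meets only $I_m$, in an interval of length $t'$, the increment is at most
$$\ell_m(t')-\lambda_m(t-t')\le\ell_m(t)\le\ell(t).$$
For $u=a_m$ and $m\ge t$ it equals $\ell_m(t)$, which tends to $\ell(t)$. This proves (2.1).

On $L^2(0,\infty)$ put $(T(t)f)(u)=e^{\phi(u)-\phi(u-t)}f(u-t)$ for $u>t$, and $0$ otherwise. By (2.1), $\|T(t)\|=e^{\ell(t)}\le e$. Strong continuity holds for continuous $f$ with compact support, hence for all $f$.

The gaps between the $I_m$ have length at most $3$, so $e^\phi$ is integrable. Add a constant to $\phi$ so that its integral is $1$. Put
$$h(u)=\int_u^\infty e^{\phi},\qquad T(t)h(u)=h(u+t),\qquad T(t)0=0.$$
This is a semigroup on $[0,1]$. The derivative of $T(t)$ at $h(u)$ is $e^{\phi(u+t)-\phi(u)}$, so its gauge is $\ell$. It solves $\dot x=-g(x)$, where $g(h(u))=e^{\phi(u)}$ and $g(0)=0$. If all $\lambda_m=1$, then $|\phi'|\le1$ almost everywhere, and $g$ is $1$-Lipschitz. ∎

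For a gauge $\ell$ put $\ell^*(t)=\sup_{u\ge t}\ell(u)$ and $\ell_n^*(s)=\sup_{m\ge n}\ell(ms)$, where $m$ runs over the integers.

**Lemma 2.2** If $T(s)$ is SAN, then $\sum_n\ell_n^*(s)<\infty$. If $\mathfrak T$ is SAN, then $\int_0^\infty\ell^*<\infty$. In the latter case $\mathfrak T$ is AN and all its members are SAN.

**Proof** Averaging $\ell(t)\le\ell(u)+\ell(t-u)$ over $u\in[t/3,2t/3]$ gives
$$\ell(t)\le\frac6t\int_{t/3}^{2t/3}\ell(u)\,du\le4\int_{t/3}^\infty\frac{\ell(u)}u\,du.$$
The right side is nonincreasing in $t$ and has integral $12\int_0^\infty\ell$.

For $n\ge2$ the interval $[n/3,2n/3]$ contains at least $n/6$ integers. The same averaging gives $\ell(ns)\le8\sum_{i\ge n/3}\ell(is)/i$, which is nonincreasing in $n$, and summable if $T(s)$ is SAN. ∎

For a finite set $F=\{1,\alpha_1,\dots,\alpha_d\}\subset(0,\infty)$ define
$$q_n(F)=\min\{q\in\mathbb N:\ |q\alpha_i|_{\mathbb T}\le1/n\ \text{ for all }i\}.\tag{2.2}$$
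This sequence is nondecreasing, and $q_n(F)\le n^d$ by Dirichlet's theorem. The next lemma is a form of the classical transference principle [3, Chapter V]. We prove the version we need.

**Lemma 2.3** There is $c=c(F)\ge1$ such that, for all $n\ge1$, each $t\ge cn$ can be written as
$$t=m_0+m_1\alpha_1+\dots+m_d\alpha_d+v$$
with integers $m_i\ge n$ and $0\le v\le4/q_n(F)$.

**Proof** Write $Q=q_n(F)$. It suffices to show that the numbers $\sum m_i'\alpha_i$, with integers $0\le m_i'\le2(d+2)n$, meet every closed interval of length $4/Q$ modulo $1$. Indeed, we can then write $t-\sum(n+m_i')\alpha_i=m_0+v$, and $m_0\ge n$ if $c=5+(2d+5)\sum\alpha_i$.

We may assume $Q>4$. Let $K$ be the largest integer below $Q/2$. Let $\mu$ be the law modulo $1$ of $\sum m_i'\alpha_i$, where each $m_i'$ is a sum of $d+2$ variables uniform on $\{0,\dots,2n-1\}$, all independent. With $\delta(q)=\max_i|q\alpha_i|_{\mathbb T}$, summing the geometric series gives
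$$|\hat\mu(q)|\le(4n\delta(q))^{-d-2}.$$
The points $(q\alpha_i)_i$ of the torus, $|q|\le K$, are more than $1/n$ apart in the maximum distance. So for $j\ge1$ at most $(2j+2)^d\le(4j)^d$ of them satisfy $j/n<\delta(q)\le(j+1)/n$. Hence
$$\sum_{0<|q|\le K}|\hat\mu(q)|\le\sum_{j\ge1}(4j)^{-2}<\tfrac13.$$

Let $I$ be a closed arc of length $2/(K+1)\le4/Q$. By Selberg's theorem [12, Chapter 1] there is a real trigonometric polynomial $f\le1_I$ of degree at most $K$ with $\int(1_I-f)=1/(K+1)$. Thus $\hat f(0)=1/(K+1)$ and $|\hat f(q)|\le3/(K+1)$. It follows that $\mu(I)\ge\int f\,d\mu>0$. ∎

**Lemma 2.4** Let $V\subset[0,\infty)$ be an $F_\sigma$ set with $nV\subset V$ for all $n\in\mathbb N$, and let $R\ge1$. There is a closed set $W\subset V\cap[R,\infty)$ such that, for each $s\in V\setminus\{0\}$, we have $ns\in W$ for all large $n$.

**Proof** Write $V\setminus\{0\}=\bigcup_NF_N$ with compact sets $F_N\subset[1/N,N]$. Let $W$ be the union of the sets $nF_N$ with $n\ge RN^2$. A bounded interval meets only finitely many of them, so $W$ is closed. ∎

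## 3 Main Results

All our classes are invariant under a change of the unit of time. We may therefore assume $1\in E$ whenever it is convenient. We call $E$ *cyclic* if $E\subset\tau\mathbb Z$ for some $\tau>0$.

**Theorem 3.1** Let $0<\theta\le1$ and $1\in E\subset(0,\infty)$.

(a) $E$ is an AN-test set for $\mathcal H_\theta$ if and only if it is not cyclic.

(b) If $E$ is finite or countable, it is an SAN-test set for $\mathcal H_\theta$ if and only if some finite set $F$ with $1\in F\subset E$ satisfies
$$\sum_{n=1}^\infty q_n(F)^{-\theta}<\infty.\tag{3.1}$$

**Proof** There are four steps.

*Step 1. The conditions are sufficient.*

Let $\mathfrak T\in\mathcal H_\theta$, so that $\ell(v)\le Kv^\theta$ on $[0,4]$ for some $K$. Lemma 2.3 and subadditivity give
$$\ell(t)\le K\Big(\frac4{q_n(F)}\Big)^\theta+\sum_{s\in F}\ell_n^*(s),\qquad t\ge cn.\tag{3.2}$$
If (3.1) holds and the $T(s)$, $s\in F$, are SAN, the right side is summable by Lemma 2.2. Integrating over the intervals $[cn,c(n+1)]$ shows that $\mathfrak T$ is SAN.

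Now let $E$ be noncyclic and $Q\in\mathbb N$. Choose $\alpha\in E\setminus\frac1{Q!}\mathbb Z$. Then $q\alpha\notin\mathbb Z$ for $1\le q\le Q$, so
$$q_n(\{1,\alpha\})>Q\quad\text{for all large }n.\tag{3.3}$$
If all $T(s)$, $s\in E$, are AN, then (3.2) gives $\limsup_{t\to\infty}\ell(t)\le K(4/Q)^\theta$. Since $Q$ is arbitrary, $\mathfrak T$ is AN.

*Step 2. The condition in (a) is necessary.*

If $E\subset\tau\mathbb Z$, apply Lemma 2.1 to $\ell(t)=\min\{1,\operatorname{dist}(t,\tau\mathbb Z)\}$.

*Step 3. If (3.1) fails for $F$, then $\int_0^\infty\operatorname{dist}(t,\langle F\rangle)^\theta\,dt=\infty$.*

Fix an integer $b\ge8/\min F$ and let $q=q_{bn}(F)$. For $t\in[n-1,n]$, a nearest point $\sigma\in\langle F\rangle$ satisfies $\sigma\le n$, because $n\in\langle F\rangle$. So $\sigma$ is a sum of at most $n/\min F$ elements of $F$, and $|q\sigma|_{\mathbb T}\le1/8$.

On half of $[n-1,n]$ we have $|qt|_{\mathbb T}\ge1/4$, and there $|t-\sigma|\ge1/(8q)$. Therefore
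$$\int_{n-1}^n\operatorname{dist}(t,\langle F\rangle)^\theta\,dt\ge\tfrac12\big(8q_{bn}(F)\big)^{-\theta}.$$
These terms have infinite sum, since $q_n(F)$ is monotone.

*Step 4. The condition in (b) is necessary.*

Suppose that (3.1) fails for every admissible $F$. Write $E$ as the union of finite sets $F_1\subset F_2\subset\cdots$ containing $1$. By Step 3 there are integers $0=R_1<R_2<\cdots$ with
$$\int_0^{R_{N+1}}\operatorname{dist}(t,\langle F_N\rangle)^\theta\,dt\ge N.$$
The set
$$\Lambda=\bigcup_N\big(\langle F_N\rangle\cap[R_N,\infty)\big)$$
is closed under addition and contains the nonnegative integers. Hence $\ell(t)=\operatorname{dist}(t,\Lambda)^\theta$ is continuous and subadditive, and $\ell(t)\le\min\{1,t^\theta\}$.

For $s\in E$ we have $\ell(ns)=0$ for all large $n$. On the other hand, $R_{N+1}\in\Lambda$ and $\Lambda\cap[0,R_{N+1}]\subset\langle F_N\rangle$, so $\int_0^\infty\ell\ge N$ for every $N$. Lemma 2.1 supplies the required semigroup, and Theorem 3.1 is proved. ∎

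**Corollary 3.2** The smallest SAN-test sets for $\mathcal H_\theta$ have $\lfloor1/\theta\rfloor+2$ elements. If $d\theta>1$, then $\{1,\alpha_1,\dots,\alpha_d\}$ is such a test set for almost every $\alpha\in(0,\infty)^d$, and whenever these $d+1$ numbers are algebraic and linearly independent over $\mathbb Q$. For every $d\ge1$, it fails to be one for a residual set of $\alpha$.

**Proof** If $d\theta\le1$, then (3.1) fails because $q_n\le n^d$.

If $d\theta>1$, choose $1/d<\kappa<\theta$. Suppose that
$$\max_i|q\alpha_i|_{\mathbb T}\ge c_0q^{-\kappa}\quad\text{for all }q\in\mathbb N,\tag{3.4}$$
with some $c_0>0$. Then $q_n\ge(c_0n)^{1/\kappa}$, and (3.1) holds. Condition (3.4) holds almost everywhere by the Borel–Cantelli lemma. In the algebraic case, its validity for every $\kappa>1/d$ is Schmidt's theorem [13].

Finally, the $\alpha$ with $\max_i|q\alpha_i|_{\mathbb T}<1/q$ for infinitely many $q$ form a dense $G_\delta$ set. For them $q_n\le n$ infinitely often, so the monotone series (3.1) diverges. ∎

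In particular, for every $\alpha>0$ there is a scalar Lipschitz differential equation for which $T(1)$ and $T(\alpha)$ are nonexpansive but $\mathfrak T$ is not SAN. To see this, take $\theta=1$ and all $F_N=\{1,\alpha\}$ in Step 4. For irrational $\alpha$, a bounded linear generator cannot behave in this way.

**Theorem 3.3** For the class $\mathcal B$, the AN-test sets and the SAN-test sets are both exactly the noncyclic sets.

**Proof** Let $E\subset\tau\mathbb Z$. Conjugate the plane rotation of period $\tau$ by $\operatorname{diag}(1,2)$. Then $T(\tau)=I$ and $\|T(n\tau+\tau/4)\|=2$, so $E$ is a test set of neither kind.

Let $E$ be noncyclic, with $1\in E$. It is an AN-test set by Theorem 3.1. Suppose that $T(s)=e^{-s\psi}$ is SAN for all $s\in E$. Then $\mathfrak T$ is AN, so $M=\sup_t\|T(t)\|$ is finite. Put
$$\varepsilon(R)=\sup_{t\ge R}(\|T(t)\|^2-1)_+,\qquad\beta=2\|\psi\|+1,\qquad\gamma=\frac1{56e\beta}.$$
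By (3.3), choose $\alpha\in E$ with $q_n(\{1,\alpha\})\ge4/\gamma$ for large $n$. Take $c$ from Lemma 2.3, and put
$$n=\lfloor R/c\rfloor,\qquad r(R)=\exp\big(2\ell_n^*(1)+2\ell_n^*(\alpha)\big)-1.$$
By Lemma 2.2, $r$ is integrable at infinity and tends to $0$. We claim that for all large $R$,
$$\varepsilon(7R)\le3r(R)+\tfrac1{14}\big(\varepsilon(R)+M^22^{-R}\big).\tag{3.5}$$

Let $\|x\|=1$ and $f(u)=\|T(u)x\|^2$. Suppose $f(t)>1$ for some $t\ge7R$. For $u\in[R,6R]$ we have $f(u)\le1+\varepsilon(R)$ and $1<f(t)\le(1+\varepsilon(R))f(u)$. Hence
$$|f-1|\le\varepsilon(R)\quad\text{on }[R,6R].$$
Leibniz's rule gives $|f^{(k)}|\le M^2\beta^k$ on $[0,\infty)$. Fix $u\in[2R,5R]$ and let $k=\lceil2e\beta R\rceil$. On $[u-R,u+R]$, the function $f-1$ differs from its Taylor polynomial $p$ of degree $k-1$ at $u$ by at most
$$M^2(\beta R)^k/k!\le M^2(e\beta R/k)^k\le M^22^{-R}.$$
Bernstein's inequality at the midpoint of this interval states that $|p'(u)|\le(k-1)R^{-1}\max|p|$. Consequently
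$$|f'|\le D:=2e\beta\big(\varepsilon(R)+M^22^{-R}\big)\quad\text{on }[2R,5R].$$

Choose an integer $m$ with $u=t-m\in[3R,3R+1]$. Then $m\ge R\ge n$. By Lemma 2.3, $u=\sigma+v$, where $\sigma=m_0+m_1\alpha$, $m_0,m_1\ge n$ and $0\le v\le\gamma$. With $r=r(R)\le1$ we obtain
$$f(t)\le(1+r)f(u)\le(1+r)\big(f(\sigma)+\gamma D\big)\le1+3r+2\gamma D.$$
This proves (3.5).

Fix a large $R_0$ and integrate (3.5) over $[R_0,X]$. We get
$$\frac17\int_{7R_0}^{7X}\varepsilon\le K+\frac1{14}\int_{7R_0}^{7X}\varepsilon,$$
with $K$ independent of $X$. So $\varepsilon$ is integrable, and so is $\ell\le\varepsilon$. ∎

We now drop all regularity of the gauge at $0$.

**Theorem 3.4** Let $\emptyset\ne E\subset(0,\infty)$. The following hold for the class $\mathcal S$.

(a) $E$ fails to be an SAN-test set if and only if it lies in a meagre $F_\sigma$ subset of $[0,\infty)$ which is closed under addition.

(b) $E$ fails to be an AN-test set if and only if there are $F_\sigma$ sets $V_0,V_1,\ldots\subset[0,\infty)$, with $V_0$ meagre, such that
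$$E\cup\{0\}\subset V_j,\qquad V_{j+1}+V_{j+1}\subset V_j,\qquad nV_j\subset V_j\qquad(j\ge0,\ n\in\mathbb N).\tag{3.6}$$

(c) If $E$ is an $F_\sigma$ set, each of the two test properties holds if and only if some finite sum $E+\dots+E$ contains an interval.

**Proof** *Step 1. We prove (a).*

Suppose that all $T(s)$, $s\in E$, are SAN. The set $S=\{s\ge0:\sum_n\ell(ns)<\infty\}$ contains $E$ and is closed under addition. It is the union of the closed sets $\{s:\sum_n\ell(ns)\le N\}$. If $S$ is not meagre, one of them contains an interval $[a,b]$ with $0<a<b$. Then
$$N(b-a)\ge\sum_n\int_a^b\ell(ns)\,ds=\int_0^\infty\ell(t)\sum_{t/b\le n\le t/a}\frac1n\,dt.$$
The inner sum tends to $\log(b/a)>0$, so $\mathfrak T$ is SAN.

Conversely, let $E\subset S$, where $S$ is a meagre $F_\sigma$ set closed under addition. Take $W\subset S\cap[1,\infty)$ from Lemma 2.4. The set $\langle W\rangle\subset S\cup\{0\}$ is closed, because bounded sums have boundedly many terms. Let $\ell$ be $0$ on $\langle W\rangle$ and $1$ elsewhere. This function satisfies the hypotheses of Lemma 2.1. For $s\in E$ we have $\ell(ns)=0$ eventually, while $\ell=1$ on a dense set. The resulting semigroup is not AN, and so it is not SAN.

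*Step 2. A counterexample to the AN-test property yields (3.6).*

Suppose that all $T(s)$, $s\in E$, are AN, and that $0<\eta<\limsup_{t\to\infty}\ell(t)$. The sets
$$V_j=\{s\ge0:\ \limsup_n\ell(ns)<2^{-j}\eta\}$$
satisfy (3.6). Each $V_j$ is the union, over $m,N\in\mathbb N$, of the closed sets
$$\{s:\ \ell(ns)\le2^{-j}\eta-1/m\ \text{ for all }n\ge N\}.$$
If $V_0$ were not meagre, one of its closed pieces would contain an interval $[a,b]$ with $a<b$. Then $\ell<\eta$ on $\bigcup_{n\ge N}[na,nb]$. This union contains a half-line, a contradiction.

*Step 3. Condition (3.6) yields a counterexample.*

For $j\ge1$ take $W_j\subset V_j\cap[j,\infty)$ from Lemma 2.4. Put $\ell(0)=0$, and for $t>0$ put
$$\ell(t)=\min\Big\{1,\ \inf\Big\{\sum_{i=1}^k2^{-j_i}:\ k\ge1,\ t\in W_{j_1}+\dots+W_{j_k}\Big\}\Big\}.$$
This function is subadditive. The sets $W_{j_1}+\dots+W_{j_k}$ are closed, and only finitely many lists $(j_1,\dots,j_k)$ are relevant on a bounded interval. Hence $\ell$ is lower semicontinuous. For $s\in E$ and each $j$ we have $\ell(ns)\le2^{-j}$ eventually, so $\ell(ns)\to0$.

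Suppose $t>0$ and $\ell(t)<1$. Then $t\in V_{j_1}+\dots+V_{j_k}$ with $\sum2^{-j_i}<1$. Two equal indices $j$ can be replaced by one index $j-1$ without changing $\sum2^{-j_i}$. After finitely many replacements the indices are distinct and positive. Thus $t\in V_1+\dots+V_m\subset V_0$ for some $m$.

So $\ell=1$ on the dense complement of $V_0$. Lemma 2.1 now completes the proof of (b).

*Step 4. We prove (c).*

Each sum $E+\dots+E$ is $\sigma$-compact. If none contains an interval, then $\langle E\rangle$ is a meagre $F_\sigma$ set. It serves in (a), and as every $V_j$ in (b). If some sum contains an interval, then neither condition can hold, since the set in (a) and the set $V_0$ in (b) contain all these sums. ∎

**Remark 3.5** By (c), no countable set is a test set for $\mathcal S$, while the positive points of the Cantor set form one. Every set of positive outer measure is a test set of both kinds, by Steinhaus' theorem applied to $S+S$ and $V_1+V_1$.

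Differences of times do not help. Haight [7] constructed an additive $F_\sigma$ semigroup $S\subset\mathbb R$ of measure zero which contains a translate of every countable set. Applying this to the sets $\mathbb Z+\{0,t\}$ shows that $E=S\cap(0,\infty)$ satisfies $E-E=\mathbb R$. Yet $E$ is not a test set, by (c).

Part (c) fails for $G_\delta$ sets. The set-theoretic phenomenon behind this is due to Laczkovich [10], who found a proper Borel subgroup of $\mathbb R$ which cannot be covered by countably many sets $A$ with $A+A$ nowhere dense. We construct a linearly independent set of this kind.

**Theorem 3.6** There is a $G_\delta$ set $E\subset(1,2)$, linearly independent over $\mathbb Q$, which is both an AN-test set and an SAN-test set for $\mathcal S$.

**Proof** *Step 1. There are compact sets $D_i\subset[0,1]$ such that $D_i+D_i\supset[0,1]$, while $a_1D_1+\dots+a_kD_k$ is nowhere dense for all $k$ and all rational $a_i$.*

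Split $\mathbb N$ into consecutive blocks $B_m$ of length $m$. For $e\in\{0,1\}$, let $D_i^e$ consist of the numbers $\sum_p\xi_p2^{-p}$, $\xi_p\in\{0,1\}$, whose nonzero digits lie in blocks $B_m$ for which the $i$-th binary digit of $m$ is $e$. Put $D_i=D_i^0\cup D_i^1$. Clearly $D_i^0+D_i^1=[0,1]$.

We may take the $a_i$ to be integers. Given $e_1,\dots,e_k$, infinitely many blocks $B_m=\{p+1,\dots,p+m\}$ are used by none of the $D_i^{e_i}$. For each such block, the compact set $\sum a_iD_i^{e_i}$ lies within $2^{-p-m}\sum|a_i|$ of $2^{-p}\mathbb Z$. It therefore contains no interval. The set $\sum a_iD_i$ is a finite union of such sets.

*Step 2. We construct $E$.*

Let $(J_k)$ list each rational open interval infinitely often, and put $O_0=(1,2)$. At stage $k$ take an open interval inside $O_{k-1}$, and inside $J_k\cap O_{k-1}$ if this set is nonempty. Place in it a set $C_k=t_k+r_kD_k$, with $r_k\in(0,1/k]$ rational, such that
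$$0\notin a_1C_1+\dots+a_kC_k\quad\text{for all }a\in\mathbb Z^k\setminus\{0\}.\tag{3.7}$$
For $a_k=0$ this holds by induction. For each $a$ with $a_k\ne0$, Step 1 shows that only a nowhere dense set of $t_k$ is excluded. So the choice is possible by Baire's theorem.

Next choose $0<\delta_k\le1/k$ so small that the open $\delta_k$-neighbourhood $O_k$ of $C_1\cup\dots\cup C_k$ has its closure in $O_{k-1}$, and that
$$\operatorname{dist}\Big(0,\sum_{i\le k}a_iC_i\Big)>k\delta_k\quad\text{whenever }a\in\mathbb Z^k,\ \ 0<\sum|a_i|\le k.\tag{3.8}$$
The set $P=\bigcap_kO_k$ is compact and contains every $C_k$. Put $E=P\setminus\bigcup_kC_k$.

By (3.7) the $C_k$ are pairwise disjoint. By construction, each open interval meeting $P$ contains infinitely many of them. Hence each $C_k$ is nowhere dense in $P$, and $E$ is a dense $G_\delta$ subset of $P$.

*Step 3. The set $E$ is linearly independent.*

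Let $x_1,\dots,x_p\in E$ be distinct and let $b_1,\dots,b_p$ be nonzero integers. For each $k$ choose $i(j,k)\le k$ and $y_j\in C_{i(j,k)}$ with $|x_j-y_j|<\delta_k$. As $x_j$ lies in no $C_i$, we have $i(j,k)\to\infty$ when $k\to\infty$. Since $\operatorname{diam}C_i\le1/i$, the indices $i(1,k),\dots,i(p,k)$ are distinct for large $k$. If also $k\ge\sum|b_j|$, then (3.8) gives
$$\Big|\sum b_jx_j\Big|\ge\Big|\sum b_jy_j\Big|-k\delta_k>0.$$

*Step 4. The set $E$ is a test set.*

Let $E\subset V=\bigcup_NF_N$ with $F_N$ closed. The sets $F_N$ and $C_k$ cover $P$. By Baire's theorem some $F_N$ contains a nonempty relatively open subset of $P$, and hence some $C_k$. So $V+V$ contains an interval. This rules out both conditions (a) and (b) of Theorem 3.4. ∎

**Remark 3.7** For $\mathcal H_\theta$, the SAN-test property is strictly stronger than the AN-test property. For $\mathcal S$ it is weaker, by Theorem 3.4, and the following example shows that it is strictly weaker.

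Let $V_j$ be the set of $s\ge0$ for which, for some $K\in\mathbb N$, the set $\{m:|m!s|_{\mathbb T}>K/m\}$ has upper density less than $2^{-j}$. The number of such $m\le n$ is lower semicontinuous in $s$, so $V_j$ is an $F_\sigma$ set. The set $V_0$ misses all rational translates of $\sum_m\lfloor m/2\rfloor/m!$, so it is meagre. Thus (3.6) holds for $E=\bigcap_jV_j\setminus\{0\}$, and $E$ is not an AN-test set.

Now consider the integer sequences $(d_m)_{m\ge2}$ with $0\le d_m<m$ whose support has density zero. They form a complete space under the metric $\sup_nn^{-1}\#\{m\le n:d_m\ne d_m'\}$, in which the finitely supported sequences are dense. The map $s(d)=1+\sum d_m/m!$ is continuous. It takes values in $E$, because $d_{m+1}=0$ implies $|m!s(d)|_{\mathbb T}\le1/m$.

If $S\supset E$ is an $F_\sigma$ set, then by Baire's theorem one of its closed pieces contains the image of a ball about some finitely supported $d^0$. For suitable $k$ and $M$, that piece contains all numbers $s(d^0)+\sum_{m\ge M}d_m/m!$ whose digits $0\le d_m<m$ are supported in a single residue class modulo $k$. Its $k$-fold sum contains an interval. So $E$ is an SAN-test set.

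## 4 Applications

### 4.1 Applications to evolution equations

Let $B+\omega I$ be maximal monotone on $H$ for some $\omega\ge0$. The inclusion $\dot u+Bu\ni0$ generates a semigroup on $\overline{D(B)}$ with $\mathrm{Lip}\,T(t)\le e^{\omega t}$; see [1]. Gradient flows of weakly convex functions are examples.

**Theorem 4.1** Let $\mathfrak T$ be this semigroup.

(a) If $T(1)$ and $T(\sqrt2)$ are AN, then so is $\mathfrak T$. If they are nonexpansive, then $\mathrm{Lip}\,T(t)\le1+O(1/t)$ as $t\to\infty$, but $\mathfrak T$ need not be SAN, even for $H=\mathbb R$.

(b) If $T(1)$, $T(\sqrt2)$ and $T(\sqrt3)$ are SAN, then so is $\mathfrak T$. If they are nonexpansive, then $\mathrm{Lip}\,T(t)\le1+O(t^{-2+\epsilon})$ as $t\to\infty$, for every $\epsilon>0$.

**Proof** The test properties follow from Theorem 3.1 and Corollary 3.2. The rates follow from (3.2), using $|q\sqrt2|_{\mathbb T}\ge1/(4q)$ in (a), and (3.4) with $\kappa$ close to $1/2$ in (b). For the negative assertion, take the equation $\dot x=-g(x)$ described after Corollary 3.2, and let $B$ be the sum of $g$ and the normal cone of $[0,1]$. ∎

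### 4.2 Applications to split variational inclusions

Let $B_1,B_2$ be maximal monotone on Hilbert spaces $H_1,H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Put
$$\Omega=\{x:0\in B_1x,\ 0\in B_2Ax\},\qquad U=J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big),$$
where $J_\lambda^{B}=(I+\lambda B)^{-1}$, $\lambda>0$ and $0<\gamma<2/\|A\|^2$. If $\Omega\ne\emptyset$, then $U$ is averaged and $\mathrm{Fix}(U)=\Omega$; see [2]. So for some $\rho>0$,
$$\|Ux-p\|^2\le\|x-p\|^2-\rho\|x-Ux\|^2,\qquad x\in H_1,\ p\in\Omega.\tag{4.1}$$
The convergence argument below is standard. Section 3 allows us to run it under a hypothesis on a few members of the semigroup only.

**Theorem 4.2** Let $\mathfrak T$ be a semigroup on $H_1$ with $\Gamma=\Omega\cap\mathrm{Fix}(\mathfrak T)\ne\emptyset$. Suppose that $T(s)$ is SAN for all $s$ in an SAN-test set for a class containing $\mathfrak T$. Then, for every $x_1\in H_1$, the sequence
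$$u_n=Ux_n,\qquad x_{n+1}=\int_1^2T(s)^nu_n\,ds$$
converges weakly to a point of $\Gamma$.

**Proof** The semigroup is SAN. By Lemma 2.2, the numbers $k_n=e^{\ell^*(n)}$ have a finite product. Put $v_n=\int_1^2\|T(ns)u_n-x_{n+1}\|^2ds$. For $p\in\Gamma$, inequality (4.1) gives
$$\|x_{n+1}-p\|^2+v_n=\int_1^2\|T(ns)u_n-p\|^2ds\le k_n^2\|x_n-p\|^2-\rho\|x_n-u_n\|^2.$$
Hence $\lim_n\|x_n-p\|$ exists, $v_n\to0$ and $x_n-Ux_n\to0$.

Fix $h>0$. For $n>h$ and $s\in[1,2-h/n]$,
$$\|T(h)x_{n+1}-x_{n+1}\|\le e^{\ell(h)}\|x_{n+1}-T(ns)u_n\|+\|T(ns+h)u_n-x_{n+1}\|.$$
Averaging over $s$ bounds the left side by $(e^{\ell(h)}+1)\sqrt{v_n/(1-h/n)}$, which tends to $0$.

The mappings $U$ and $T(h)$ are AN and have fixed points, so $I-U$ and $I-T(h)$ are demiclosed at zero [11]. Every weak cluster point of $(x_n)$ therefore lies in $\Gamma$. Since $\|x_n-p\|$ converges for all $p\in\Gamma$, Opial's lemma [8] gives weak convergence. ∎
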